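# Fast Dual Ascent Seen from One Subsystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast dual decomposition with locally computed step matrices runs without knowledge of the network size. Its convergence guarantee, however, covers all subsystems together and weakens as subsystems are added. We ask how accurate one given subsystem is after $k$ iterations, when every multiplier starts within a fixed distance of its optimal value. We answer this on every graph of bounded degree, up to constants. Let $V(r)$ count the nodes at distance less than $r$ from the subsystem. The worst-case squared error of the fast dual gradient method is $V(\Theta(k))/k^2$, so it does not decay on a planar grid and it grows on a cubic one. No method that combines gradients with network-wide coefficients, however these are chosen, improves on $(\sum_{r\le k}r/V(r))^{-1}$. This value is attained on quadratic problems. If each node instead clips one auxiliary multiplier, the error becomes the reciprocal of the time that a random walk of duration $k^2$ spends at the subsystem. This is optimal among methods with node-dependent coefficients. On one and the same tree, the three errors have orders $k$, $1$ and $k^{-1/4}$.

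## 1. Introduction

Dual decomposition solves separable problems with sparse coupling by exchanging multipliers between neighbors. Building on Beck et al. (2014), Giselsson (2013) gave an accelerated version whose block diagonal step matrix is also computed from neighbor data. The resulting scheme for distributed model predictive control (DMPC) is plug-and-play. In the experiments of that paper, its average iteration count does not increase as the network grows from 500 to 8000 subsystems.

The guarantee does depend on the size. Suppose that each of $M$ multipliers starts within distance $\rho$ of its optimal value. The known analysis then bounds the total squared primal error by $O(M\rho^2/k^2)$, and it allows all of this error to sit at one subsystem. In DMPC every subsystem applies its own input, so its own error is what matters to it. This raises the question whether the accuracy of a subsystem is as independent of the rest of the network as its step matrix is.

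The closest earlier work concerns locality of solutions. Rebeschini and Tatikonda (2019) express sensitivities of network flows through Green's functions and prove exponential decay on expanders. Brown et al. (2020) and Shin et al. (2022) prove exponential decay for more general problems, at rates that depend on a condition number or a uniform constraint qualification. The fast dual gradient method needs neither assumption, and active state constraints can destroy both. Berthier et al. (2020) obtain size-free rates for averaging of independent random data. The lower bounds of Scaman et al. (2017) and Yarmoshik et al. (2025) are stated through condition numbers and use specially chosen graphs. We know of no earlier determination of the worst-case error at a given node of a given graph for the methods considered here.

In this paper we determine that error for three nested classes. For the algorithm of Giselsson (2013), it is governed by the volume of one ball. For methods with network-wide coefficients, such as conjugate gradients, line searches and adaptive restarts, it is governed by the series in the classical volume test for recurrence (see Grigor'yan, 1999). This law is exact for quadratic problems and holds within a factor $\log k$ in general. For methods with node-dependent coefficients, the error is a capacity, and a clipped form of the original algorithm attains it with the same communication. If the error is summed over the whole network, all three laws reduce to $M\rho^2/k^2$, so the usual analysis cannot tell the classes apart.

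Several ingredients are borrowed. The clipped algorithm applies the accelerated scheme of Auslender and Teboulle (2006) and Tseng (2008) on a bounded dual set. Such sets were used by Nedić and Ozdaglar (2009). Our analysis localizes the usual Lyapunov function by a cut-off, as in Caccioppoli's inequality for elliptic equations. The lower bounds use the link between Krylov methods and uniform approximation (Nemirovsky, 1992) and the support argument of Nesterov (2004).

## 2. Preliminaries and notation

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_H^2=x^THx$. For a matrix, $\|C\|_1$ and $\|C\|_\infty$ are the largest absolute column sum and row sum. Coordinate vectors are written $\mathbf e_j$, and $f^\star$ is the conjugate of $f$.

We fix a connected graph $G$, finite or infinite, and a finite nonempty set $S$ of nodes. The main case is $S=\{o\}$. The set $\mathcal N_j$ consists of $j$ and its neighbors $i\sim j$. We assume $|\mathcal N_j|\le N$ for all $j$ and put $\alpha=1/(N+2)$. For $r>0$ and integers $k\ge1$, let

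$$V(r)=|\{j:\operatorname{dist}(j,S)<r\}|,\qquad \Gamma_k=\sum_{r=1}^k\frac{r}{V(r)}.$$

For a finitely supported function $\phi$ on the nodes, $\mathcal E(\phi)$ is the sum of $(\phi_i-\phi_j)^2$ over all edges. We define

$$\operatorname{cap}_k=\inf\{\mathcal E(\phi)+k^{-2}\|\phi\|^2:\ \phi=1\text{ on }S\}.$$

By truncation, the infimum may be restricted to $0\le\phi\le1$.

### 2.2 Preliminaries

We use three classical facts.

**(F1)** *Bernstein's inequality* (Cheney, 1966, Ch. 3). A trigonometric polynomial $T$ of degree $n$ satisfies $\max|T'|\le n\max|T|$. Hence an algebraic polynomial $P$ of degree $n$ satisfies $|P'(0)|\le(n/a)\max_{[-a,a]}|P|$.

**(F2)** *Characterization of best approximations* (Cheney, 1966, Ch. 3). Let $f\in C[0,a]$ have uniform distance $E>0$ from a finite-dimensional subspace $Y$. Then there are finitely many distinct points $\sigma_s$, at which the error of a best approximation has modulus $E$, and numbers $a_s\neq0$ such that

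$$\sum|a_s|=1,\qquad \sum a_sf(\sigma_s)=E,\qquad \sum a_sy(\sigma_s)=0\quad(y\in Y).$$

**(F3)** *Convex alternative* (Rockafellar, 1970, Theorem 21.1). If finitely many finite convex functions on an affine space are nowhere all negative, then some convex combination of them is everywhere nonnegative.

## 3. Problem formulation

A problem on $G$ places subsystems on a finite node set $U\supseteq S$ and has the form

$$\text{minimize }\sum_{i\in U}\{f_i(x_i)+h_i(x_i)+g_i(B_ix)\}\quad\text{subject to }Ax=b.\tag{1}$$

Here $f_i-\frac12\|\cdot\|^2_{H_i}$ is finite and convex for some $H_i\succ0$, and $h_i,g_i$ are proper, closed and convex. Node $j$ holds the multipliers $\nu_j=(\lambda_j,\mu_j)$ of its rows of $A$ and $B$. The matrix $C$ collects all these rows, and its block $C_{ji}$ vanishes unless $i\in\mathcal N_j$. The block dimensions are unrestricted.

Let $H=\operatorname{blkdiag}(H_i)$, $F_i=f_i+h_i$ and $\psi_j(\nu_j)=b_j^T\lambda_j+g_j^\star(\mu_j)$. The negative dual function and the local responses are

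$$\Phi(\nu)=\sum_iF_i^\star(-(C^T\nu)_i)+\sum_j\psi_j(\nu_j),\qquad x_i(\nu)=\arg\min_{x_i}\{F_i(x_i)+\langle(C^T\nu)_i,x_i\rangle\}.$$

A point $\nu^\star$ minimizes $\Phi$ exactly when $x^\star=x(\nu^\star)$ satisfies

$$(Cx^\star)_j\in\partial\psi_j(\nu_j^\star)\quad\text{for all }j,\tag{2}$$

and then $x^\star$ solves (1). Each problem comes with a step matrix $\mathbf L$ and a starting point $\nu^0$, subject to the following standing assumption.

**Assumption 1.**

(a) $\mathbf L=\operatorname{blkdiag}(\mathbf L_j)$ is positive definite and $\mathbf L\succeq CH^{-1}C^T$.

(b) Some minimizer $\nu^\star$ satisfies $\|\nu_j^\star-\nu_j^0\|_{\mathbf L_j}\le\rho$ for all $j$.

The distributed initialization of Giselsson (2013) ensures (a). In it, node $i$ takes its block column $C_i$ and finds a block diagonal majorizer of $C_iH_i^{-1}C_i^T$ with least trace. The sum of these majorizers is $\mathbf L$.

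The quantity we study is

$$\operatorname{err}(x)=\sum_{i\in S}\|x_i-x_i^\star\|_{H_i}^2.$$

Put $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. Then $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge(k+1)/2$ for $k\ge1$. The method of Giselsson (2013) is the following.

---

**Algorithm 1. Distributed fast dual gradient method**

Set $z^1=\nu^0$. For $k\ge1$, every node $j$ computes

$$\nu_j^k=\arg\min_w\Big\{\psi_j(w)-\langle(Cx(z^k))_j,w\rangle+\tfrac12\|w-z_j^k\|_{\mathbf L_j}^2\Big\},$$

$$z_j^{k+1}=\nu_j^k+\tfrac{t_k-1}{t_{k+1}}(\nu_j^k-\nu_j^{k-1}).$$

The output after $k$ iterations is $x(\nu^k)$.

---

Our lower bounds use only problems without $g$ and $B$. On these we distinguish two classes of methods.

**Definition 2.** A method with $k$ iterations chooses points $z^1,\dots,z^{k+1}$, with residuals $R^s=\mathbf L^{-1}(Ax(z^s)-b)$, and an output $\hat x$. It is a *global span method* if

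$$z^s-\nu^0\in\operatorname{span}\{R^1,\dots,R^{s-1}\},\qquad \hat x\in\operatorname{aff}\{x(z^1),\dots,x(z^{k+1})\}.$$

It is a *local span method* if these inclusions hold separately for the block of each node. In both cases the coefficients may depend on $S$, on $k$ and on all problem data.

Algorithm 1 is a global span method, with $\nu^k$ as its last point. So are conjugate gradients preconditioned by $\mathbf L$, and all variants of Algorithm 1 with network-wide line search, restart or averaging.

In all proofs we change coordinates within each node so that $H=I$, $\mathbf L=I$ and $\rho=1$. Then $\|C\|\le1$. We write $\delta=\nu^0-\nu^\star$.

## 4. Dual function properties

We first split the dual gap over the nodes. Let $e_i(\nu)=x_i^\star-x_i(\nu)$ and

$$D_i(\nu)=F_i^\star(-(C^T\nu)_i)-F_i^\star(-(C^T\nu^\star)_i)+\langle x_i^\star,(C^T(\nu-\nu^\star))_i\rangle.$$

**Lemma 3.** For all $\nu$ and $z$,

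$$\tfrac12\|e_i(\nu)-e_i(z)\|^2\le D_i(\nu)-D_i(z)-\langle e_i(z),(C^T(\nu-z))_i\rangle\le\tfrac12\|(C^T(\nu-z))_i\|^2.\tag{3}$$

In particular, $\|e_i(\nu)\|^2\le2D_i(\nu)\le\|(C^T(\nu-\nu^\star))_i\|^2$.

*Proof.* As a function of $(C^T\nu)_i$, $D_i$ is convex with gradient $e_i(\nu)$. This gradient is 1-Lipschitz because $F_i$ is 1-strongly convex. So (3) follows from Nesterov (2004, Theorem 2.1.5). The last claim is the case $z=\nu^\star$. ∎

By (2), $\Phi(\nu)-\Phi(\nu^\star)\ge\sum_iD_i(\nu)$. From any starting point, Algorithm 1 satisfies $\Phi(\nu^k)-\Phi(\nu^\star)\le2\|\delta\|^2/(k+1)^2$ (Beck and Teboulle, 2009; Giselsson, 2013). This gives the primal bound of Beck and Teboulle (2014),

$$\|x(\nu^k)-x^\star\|\le\frac{2\|\delta\|}{k+1}.\tag{4}$$

The next lemma supplies our hard problems. Their step matrix is the one that the distributed initialization selects, and it is the smallest that Assumption 1(a) allows.

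**Lemma 4.** Let the rows and columns of a matrix $C$ be assigned to the nodes of a finite set $U\supseteq S$, so that nonzero entries join equal or adjacent nodes. Suppose that $\|C\|_1\|C\|_\infty<1$, and let $\delta$ satisfy $\|\delta_j\|\le1$ for all $j$. Consider the problem

$$\text{minimize }\tfrac12\|x\|^2\quad\text{subject to }Cx=CC^T\delta,\tag{5}$$

with $\nu^0=0$ and $\nu^\star=-\delta$. One can append variables that the $h_i$ fix at zero, so that the enlarged constraint matrix $A$ satisfies $AH^{-1}A^T=I$ and the distributed initialization returns $\mathbf L=I$.

*Proof.* By Cauchy–Schwarz, every column $c$ satisfies $cc^T\preceq\|C\|_1\operatorname{diag}|c|$. Let $\Lambda_i$ be the sum of the right-hand sides over the columns of node $i$. Then $\Lambda_i\succeq C_iC_i^T$ and $\sum_i\Lambda_i\prec I$. For each row of each node $j$, share the deficit equally among the $\Lambda_i$ with $i\in\mathcal N_j\cap U$. Now $\sum_i\Lambda_i=I$, and $\Lambda_i$ is diagonal and positive exactly on the rows held in $\mathcal N_i$.

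Append the columns of $(\Lambda_i-C_iC_i^T)^{1/2}$ to node $i$, and fix the new variables at zero. The matrix that node $i$ must majorize becomes $\Lambda_i$, which is its own unique least-trace majorizer. ∎

We call this the *test problem* $(C,\delta)$ and omit the fixed variables from now on. It has $x(\nu)=-C^T\nu$ and residual $-CC^T(\nu-\nu^\star)$. By induction, every global span method returns

$$x^\star-\hat x=C^Tp(CC^T)\delta\quad\text{for some }p\in\mathcal P_k,\tag{6}$$

where $\mathcal P_k$ is the set of polynomials of degree at most $k$ with $p(0)=1$. For Algorithm 1, $p$ depends only on $k$.

**Remark 5.** Problem (5) is a DMPC problem with horizon one and eliminated states. The dynamics are $\zeta(1)=\zeta(0)+Cx$ with input $x$, and the terminal constraint is $\zeta(1)=0$.

## 5. The distributed fast dual gradient method

Information travels at finite speed, so only the part of $\delta$ near $S$ can matter in (4). The following theorem shows that a constant fraction of the resulting bound, for a proportionally smaller radius, can be focused on $S$. Scalar subsystems suffice for this.

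**Theorem 6.** For every $k\ge1$, the worst case of Algorithm 1 over all problems on $G$ satisfies

$$\frac{\rho^2\,V(\alpha k/32)}{63^2(k+1)^2}\le\sup\operatorname{err}(x(\nu^k))\le\frac{4\rho^2\,V(2k+2)}{(k+1)^2}.$$

The lower bound holds for a test problem with one row and one column per node.

*Proof.* The output at $S$ depends on $\nu_j^0$ only if $\operatorname{dist}(j,S)\le2k+1$. Replace every other $\nu_j^0$ by $\nu_j^\star$ and apply (4). This gives the upper bound.

For the lower bound, let $p$ be the polynomial of Algorithm 1. Put $q(\sigma)=\sigma p(\sigma^2)$ and $\beta=9(k+1)$. Applying (4) to the scalar problem with $C=\sigma$ gives

$$|q(\sigma)|\le 2/(k+1)=18/\beta\quad\text{for }|\sigma|\le1.\tag{7}$$

The function $T(\theta)=q(\sin\theta)$ has $T(0)=0$ and $T'(0)=1$. Using (F1) twice gives $|T''|\le8(k+1)$. Thus $T(\theta)\ge\theta/2$ for $0\le\theta\le1/(8(k+1))$, and so

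$$q(\sigma)\ge\sigma/2\quad\text{for }0\le\sigma\le1/\beta.\tag{8}$$

Let $r=\max\{1,\lfloor\alpha(k+1)/16\rfloor\}$, which is at least $\alpha k/32$. If $r=1$, take $C=I/\beta$ and $\delta=\mathbf 1$ on $S$, and use (8). Otherwise $\sqrt2\,r/\alpha\le\tau\beta$ with $\tau=1/100$.

Cover the nodes at distance less than $r$ from $S$ by disjoint shortest-path trees, one rooted at each node of $S$. We build a separate problem on each tree, with $\delta=\mathbf 1$. It suffices to show that a tree with $n$ nodes has an error of modulus at least $\sqrt n/(7\beta)$ at its root $o$.

Let $\mathcal T_i$ consist of $i$ and its descendants, and put $\omega_i=\sqrt{r+|\mathcal T_i|}$. Each node lies in at most $r$ of the sets $\mathcal T_i$, so

$$\sum_{j\in\mathcal T_i}\omega_j^2\le2r|\mathcal T_i|\le2r\omega_i^2.\tag{9}$$

With $i'$ the parent of $i$, define

$$C\mathbf e_i=\alpha\Big(\mathbf e_i-\frac{\omega_i}{\omega_{i'}}\mathbf e_{i'}\Big)\quad(i\ne o),\qquad C\mathbf e_o=\frac{\|\omega\|}{\beta\omega_o}\mathbf e_o.$$

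By (9), the last coefficient is at most $\sqrt{2r}/\beta\le\alpha$. Hence $\|C\|_1\|C\|_\infty\le2N\alpha^2<1$, and Lemma 4 applies.

To solve $Cx=y$, multiply row $j$ by $\omega_j$ and sum over $\mathcal T_i$. With $\hat\omega=\omega/\|\omega\|$, this gives

$$x_o=\beta\langle\hat\omega,y\rangle,\qquad x_i=\frac1{\alpha\omega_i}\sum_{j\in\mathcal T_i}\omega_jy_j\quad(i\ne o).$$

Cauchy–Schwarz and (9) yield $\sum_{i\ne o}x_i^2\le2r^2\alpha^{-2}\|y\|^2\le\tau^2\beta^2\|y\|^2$. The least singular value $\sigma$ of $C$ therefore satisfies $\beta\le1/\sigma\le\beta\sqrt{1+\tau^2}$.

Take unit singular vectors $u,y$ with $Cu=\sigma y$ and $u_o\ge0$. The preceding formulas give $\sum_{i\ne o}u_i^2\le\tau^2$ and $\langle\hat\omega,y\rangle\ge u_o\ge\sqrt{1-\tau^2}$. Moreover, $\langle\hat\omega,\mathbf 1\rangle\ge n\sqrt r/\sqrt{2rn}=\sqrt{n/2}$. Hence

$$\langle y,\mathbf 1\rangle\ge\big(\sqrt{(1-\tau^2)/2}-\tau\big)\sqrt n\ge0.69\sqrt n.$$

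Expand (6) in the singular vectors of $C$. The component of $\mathbf e_o$ orthogonal to $u$ has norm at most $\tau$, so (7) and (8) give

$$\mathbf e_o^TC^Tp(CC^T)\mathbf 1\ge\frac\sigma2\,u_o\langle y,\mathbf 1\rangle-\frac{18}\beta\,\tau\sqrt n\ge(0.34-0.18)\frac{\sqrt n}\beta\ge\frac{\sqrt n}{7\beta}.\qquad∎$$

## 6. Methods with network-wide coefficients

We next ask whether other coefficients can remove this effect. For $p\in\mathcal P_k$ and $r\ge0$, define

$$E_r=\min_{\deg\pi<r}\ \max_{0\le\sigma\le1/3}\sigma\,|p(\sigma^2)-\pi(\sigma^2)|,$$

where $\pi=0$ if $r=0$. The sequence $E_r$ is nonincreasing, $E_0>0$, and $E_r=0$ for $r>k$. The first lemma shows that a node at distance $r$ can send an error $E_r$ to $S$.

**Lemma 7.** For every $p\in\mathcal P_k$ there is a test problem with $\|C\|_1,\|C\|_\infty\le2/3$ on which the output (6) satisfies

$$\operatorname{err}(\hat x)\ge\sum_jE_{\operatorname{dist}(j,S)}^2.$$

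*Proof.* Fix a node $j$, let $r=\operatorname{dist}(j,S)$, and suppose that $E_r>0$. By (F2) there are distinct $\sigma_s\in(0,1/3]$ and $a_s\ne0$ with

$$\sum|a_s|=1,\qquad\sum a_s\sigma_sp(\sigma_s^2)=E_r,\qquad\sum a_s\sigma_s^{2l+1}=0\quad(0\le l<r).$$

Let $\Sigma=\operatorname{diag}(\sigma_s)$, and define the unit vectors $u=(\sqrt{|a_s|})_s$ and $\xi=(a_s/\sqrt{|a_s|})_s$.

We bidiagonalize $\Sigma$ as in Golub and Kahan (1965). Gram–Schmidt turns $u,\Sigma^2u,\dots$ into an orthonormal basis $u^0=u,u^1,\dots$, and it turns $\Sigma u,\Sigma^3u,\dots$ into an orthonormal basis $y^0,y^1,\dots$. We have $\Sigma u^m\in\operatorname{span}\{y^0,\dots,y^m\}$ and $\Sigma y^l\in\operatorname{span}\{u^0,\dots,u^{l+1}\}$. So $J_{lm}=\langle y^l,\Sigma u^m\rangle$ vanishes unless $m\in\{l,l+1\}$, and $|J_{lm}|\le1/3$. The unit vector $\tilde\xi=(\langle y^l,\xi\rangle)_l$ vanishes for $l<r$, and

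$$\mathbf e_0^TJ^Tp(JJ^T)\tilde\xi=u^T\Sigma p(\Sigma^2)\xi=E_r.$$

Take a shortest path $j_0,\dots,j_r$ from $S$ to $j$. Assign row $l$ and column $l$ of $J$ to the node $j_{\min\{l,r\}}$. Then $\tilde\xi$ is held entirely by $j$, and column $0$ belongs to $S$. The direct sum of the pairs $(J,\tilde\xi)$ over all such $j$ is the required test problem. ∎

The second lemma shows that the condition $p(0)=1$ prevents these errors from all being small.

**Lemma 8.** Every $p\in\mathcal P_k$ satisfies $\sum_jE_{\operatorname{dist}(j,S)}^2\ge1/(11520\,\Gamma_k)$.

*Proof.* Let $\epsilon_m=E_{2^m-1}$, attained by $\pi_m$. Then $\pi_0=0$, and $\pi_m=p$ once $2^m>k+1$. All sums over $m$ below run over $m\ge0$ with $2^m\le k+1$.

The odd polynomial $\sigma(\pi_{m+1}-\pi_m)(\sigma^2)$ has degree less than $2^{m+2}$ and modulus at most $2\epsilon_m$ on $[-1/3,1/3]$. By (F1) and summation by parts,

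$$1=\sum_m(\pi_{m+1}-\pi_m)(0)\le24\sum_m2^m\epsilon_m\le48\sum_m2^m(\epsilon_m-\epsilon_{m+1}).$$

Cauchy–Schwarz and $(\epsilon_m-\epsilon_{m+1})^2\le\epsilon_m^2-\epsilon_{m+1}^2$ give

$$1\le48^2\Big(\sum_m\frac{4^m}{V(2^m)}\Big)\Big(\sum_mV(2^m)(\epsilon_m^2-\epsilon_{m+1}^2)\Big).$$

In the first sum, the term $m=0$ is at most $\Gamma_k$, and a term $m\ge1$ is at most $4\sum_{2^{m-1}\le r<2^m}r/V(r)$. So the first sum is at most $5\Gamma_k$. In the second sum, node $j$ is counted for those $m$ with $2^m-1\ge\operatorname{dist}(j,S)$. Its contributions telescope to at most $E^2_{\operatorname{dist}(j,S)}$. ∎

Call a problem *quadratic* if $g$ and $B$ are absent, the $f_i$ are quadratic, and the $h_i$ are indicator functions of affine sets. Test problems are quadratic.

**Theorem 9.** Let $k\ge1$.

(a) There is one test problem on which every global span method with $k$ iterations has $\operatorname{err}(\hat x)\ge\rho^2/(12000\,\Gamma_k)$.

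(b) There is a global span method with $k$ iterations, whose coefficients depend only on $G$, $S$ and $k$, that has $\operatorname{err}(\hat x)\le3(N+6)\rho^2/\Gamma_k$ on every quadratic problem.

*Proof.* (a) Put $\gamma=1/(12000\,\Gamma_k)$. For a test problem $a$ with $\|C_a\|_1,\|C_a\|_\infty\le2/3$, let $\varepsilon_a(p)$ be the value of $\operatorname{err}$ at the output (6). This is a convex quadratic function of $p$. By Lemmas 7 and 8, the closed sets $\{p\in\mathcal P_k:\varepsilon_a(p)\le\gamma\}$ have empty intersection.

One of these sets is compact: place at each node of $S$ a diagonal block with $k+1$ distinct entries in $(0,1/3]$, and take $\delta$ without zero entries. Hence finitely many of the sets already have empty intersection. By (F3), there are convex weights $\theta_a$ with $\sum_a\theta_a\varepsilon_a(p)\ge\gamma$ for all $p\in\mathcal P_k$. The direct sum of the pairs $(C_a,\sqrt{\theta_a}\,\delta_a)$ is a test problem, and its error is exactly $\sum_a\theta_a\varepsilon_a(p)$.

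(b) On a quadratic problem, $x^\star-x(\nu)=PC^T(\nu-\nu^\star)$ with $P$ block diagonal and $0\preceq P\preceq I$. Put $Q=CPC^T$. For any $p\in\mathcal P_k$, an affine combination of plain gradient iterates gives $x^\star-\hat x=PC^Tp(Q)\delta$.

Let $n$ range over the powers of two with $1\le n\le k$. The Fejér polynomials are defined by $p_n(\sin^2\theta)=\sin^2(n\theta)/(n\sin\theta)^2$. They have degree $n-1$, and $p_n(0)=1$. Since $0\le p_n(\lambda)\le\min\{1,1/(n^2\lambda)\}$ on $(0,1]$,

$$\sum_nn^2\lambda p_n(\lambda)^2\le\sum_n\min\{n^2\lambda,1/(n^2\lambda)\}\le8/3.\tag{10}$$

Choose $p=Z^{-1}\sum_nn^2p_n/V(2n)$, where $Z=\sum_nn^2/V(2n)$. Let $u$ be a unit primal vector supported on $S$, and put $y_n=p_n(Q)CPu$. This vector is supported at distance less than $2n$ from $S$, so $|\langle y_n,\delta\rangle|\le\sqrt{V(2n)}\,\|y_n\|$. Applying (10) to the eigenvalues of $P^{1/2}C^TCP^{1/2}$ gives $\sum_nn^2\|y_n\|^2\le8/3$. Therefore

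$$|\langle u,x^\star-\hat x\rangle|\le\frac1Z\sum_n\frac n{\sqrt{V(2n)}}\;n\|y_n\|\le\sqrt{\frac8{3Z}}.$$

Thus $\operatorname{err}(\hat x)\le8/(3Z)$. Finally, $1/V(1)\le N/V(2)$ and $\sum_{2n\le r<4n}r/V(r)\le6n^2/V(2n)$, so $\Gamma_k\le(N+6)Z$. ∎

**Corollary 10.** For some $l\le k$ that depends only on $G$, $S$ and $k$, Algorithm 1 satisfies $\operatorname{err}(x(\nu^l))\le K\rho^2(1+\log k)/\Gamma_k$ on every problem. The constant $K$ depends only on $N$.

*Proof.* Some $r\le k$ has $r^2/V(r)\ge\Gamma_k/(1+\log k)$. Apply Theorem 6 with $l=\max\{1,\lfloor r/2\rfloor-1\}$. If $r\ge4$, then $2l+2\le r$. If $r<4$, use $V(4)\le N^3V(r)$. ∎

So no choice of network-wide coefficients improves on a well-timed stop of Algorithm 1 by more than a logarithmic factor in the worst case.

## 7. A clipped distributed algorithm

A larger gain is possible if each node keeps its multiplier in the ball where the optimal one is known to lie.

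---

**Algorithm 2. Clipped fast dual gradient method**

Set $w^0=\nu^0$. For $k\ge1$, every node $j$ computes

$$z_j^k=(1-1/t_k)\,\nu_j^{k-1}+w_j^{k-1}/t_k,$$

$$w_j^k=\underset{\|w-\nu_j^0\|_{\mathbf L_j}\le\rho}{\arg\min}\Big\{\psi_j(w)-\langle(Cx(z^k))_j,w\rangle+\tfrac1{2t_k}\|w-w_j^{k-1}\|_{\mathbf L_j}^2\Big\},$$

$$\nu_j^k=(1-1/t_k)\,\nu_j^{k-1}+w_j^k/t_k.$$

The output after $k$ iterations is $x(\nu^k)$.

---

Without $g$ and $B$, node $j$ forms $w_j^{k-1}+t_kR_j^k$ and scales it toward $\nu_j^0$ if it lies outside the ball. So Algorithm 2 is a local span method. On such problems it coincides with Algorithm 1 until the first clipping. It uses the same messages as Algorithm 1, and it needs neither $S$ nor any global information about $G$.

**Theorem 11.** For every $k\ge1$ and every finitely supported $\phi\ge0$, Algorithm 2 satisfies

$$\sum_{i\in U}\phi_i^2\|x_i(\nu^k)-x_i^\star\|_{H_i}^2\le\rho^2\Big(96N^2\mathcal E(\phi)+\frac{4N\|\phi\|^2}{(k+1)^2}\Big).$$

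In particular, $\operatorname{err}(x(\nu^k))\le96N^2\rho^2\operatorname{cap}_k$, for all sets $S$ simultaneously.

*Proof.* Write $t=t_k$, $e=e(z^k)$, $u^k=w^k-\nu^\star$ and $\eta=w^k-w^{k-1}$. Then $\nu^k-z^k=\eta/t$ and

$$t^2(\nu^k-z^k)=t_{k-1}^2(\nu^{k-1}-z^k)+t(\nu^\star-z^k)+tu^k.$$

Use (3) with $z=z^k$, taking the upper bound at $\nu^k$ and the lower bound at $\nu^{k-1}$ and at $\nu^\star$. This gives

$$t^2D_i(\nu^k)\le t_{k-1}^2D_i(\nu^{k-1})-\tfrac t2\|e_i\|^2+t\langle e_i,(C^Tu^k)_i\rangle+\tfrac12\|(C^T\eta)_i\|^2.\tag{11}$$

Consider $\psi_j$ plus the indicator function of the ball. It has the subgradient $(Cx(z^k))_j-\eta_j/t$ at $w_j^k$. By (2) and Assumption 1(b), it has the subgradient $(Cx^\star)_j$ at $\nu_j^\star$. Monotonicity gives $\langle\eta_j,u_j^k\rangle\le-t\langle(Ce)_j,u_j^k\rangle$, that is,

$$\tfrac12\|u_j^k\|^2\le\tfrac12\|u_j^{k-1}\|^2-\tfrac12\|\eta_j\|^2-t\langle(Ce)_j,u_j^k\rangle.\tag{12}$$

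We weight (11) by $\phi_i^2$ and (12) by $\chi_j^2$, where $\chi_j=\max_{i\in\mathcal N_j}\phi_i$. For $s\ge0$, the blocks $(C^T\eta)_i$ with $\phi_i^2>s$ involve only those $\eta_j$ with $\chi_j^2>s$. Since $\|C\|\le1$,

$$\sum_{\phi_i^2>s}\|(C^T\eta)_i\|^2\le\sum_{\chi_j^2>s}\|\eta_j\|^2.$$

Integrating over $s$ shows that the weighted terms in $\eta$ have a nonpositive sum. Hence

$$W_k=t_k^2\sum_i\phi_i^2D_i(\nu^k)+\tfrac12\sum_j\chi_j^2\|u_j^k\|^2$$

satisfies

$$\frac{W_k-W_{k-1}}{t}\le-\tfrac12\sum_i\phi_i^2\|e_i\|^2+\sum_j\sum_{i\in\mathcal N_j}(\phi_i^2-\chi_j^2)\langle u_j^k,C_{ji}e_i\rangle,\tag{13}$$

where all indices lie in $U$.

Clipping controls the last sum. The points $w_j^k$, $z_j^k$ and $\nu_j^\star$ lie in one unit ball. So $\|u_j^k\|\le2$, and Lemma 3 gives $\|e_i\|\le2\sqrt N$. Let $d_j=\chi_j-\min_{i\in\mathcal N_j}\phi_i$. For $i\in\mathcal N_j$ we have $0\le\chi_j^2-\phi_i^2\le2\phi_id_j+d_j^2$. The term $(i,j)$ in (13) is therefore at most

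$$4\phi_i\|e_i\|d_j+4\sqrt N\,d_j^2\le\frac{\phi_i^2\|e_i\|^2}{2N}+12Nd_j^2.$$

Also $d_j^2\le2\sum_{i\sim j}(\phi_i-\phi_j)^2$, so $\sum_jd_j^2\le4\mathcal E(\phi)$. Each $i$ and each $j$ occurs in at most $N$ terms. Thus (13) gives $W_k-W_{k-1}\le48N^2\mathcal E(\phi)\,t_k$.

Since $\sum_{l\le k}t_l=t_k^2$ and $W_0\le N\|\phi\|^2/2$, we obtain

$$W_k\le N\|\phi\|^2/2+48N^2\mathcal E(\phi)\,t_k^2.$$

By Lemma 3, the weighted error is at most $2W_k/t_k^2$, and $t_k\ge(k+1)/2$. ∎

**Remark 12.** If $\phi$ equals one on $U$ and zero elsewhere, the last sum in (13) vanishes. So Algorithm 2 also satisfies the network-wide bound (4), with the same constant.

We now show that Theorem 11 is sharp for every $G$, $S$ and $k$.

**Theorem 13.** For every $k\ge1$ there is a test problem on which every local span method with $k$ iterations has $\operatorname{err}(\hat x)\ge\alpha^2\rho^2\operatorname{cap}_k/304$.

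*Proof.* Let $U=\{j:\operatorname{dist}(j,S)\le k\}$ and $U_0=\{j:\operatorname{dist}(j,S)<k\}$. Let $\phi$ minimize $\mathcal E(\phi)+k^{-2}\|\phi\|^2$ subject to $\phi=1$ on $S$ and $\phi=0$ outside $U_0$. Then $0\le\phi\le1$. For $j\in U_0$, put

$$\kappa_j=\sum_{i\sim j}(\phi_j-\phi_i)+k^{-2}\phi_j.$$

This vanishes on $U_0\setminus S$ by optimality, and it lies in $[0,N]$ on $S$. Moreover,

$$\sum_{j\in S}\kappa_j=\sum_{j\in U_0}\phi_j\kappa_j=\mathcal E(\phi)+k^{-2}\|\phi\|^2\ge\operatorname{cap}_k.\tag{14}$$

Node $j\in U$ holds the rows $(j,s)$ for $s=0,\dots,2k$. The columns of $C/\alpha$ are:

1. $\mathbf e_{(i,s)}-\mathbf e_{(j,s)}$ for each edge $\{i,j\}$ in $U$ and each $s$, held by one endpoint;
2. $\sqrt{\phi_j/(2-\phi_j)}\,(\mathbf e_{(j,s)}-\mathbf e_{(j,s+1)})$ for $j\in U$ and $s<2k$, held by $j$;
3. $\sqrt{\kappa_j}\,\mathbf e_{(j,s)}$ for $j\in S$ and each $s$, held by $j$.

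Then $\|C\|_1\|C\|_\infty\le\alpha^2\max\{2,\sqrt N\}(N+1+\sqrt N)<1$.

Define $\vartheta\in(0,1/k]$ by $2\cosh\vartheta=2+k^{-2}$. Let $\xi$ be the unit vector with $\xi_s$ proportional to $\cosh((2k+\frac12-s)\vartheta)$. On the path $0,\dots,2k$, it satisfies $\sum_{s'\sim s}(\xi_s-\xi_{s'})=-k^{-2}\xi_s$ for $s\ge1$. It also satisfies

$$\sum_{s\ge k}\xi_s^2\ge\frac1{2\cosh^2(5/2)}\ge\frac1{76}.\tag{15}$$

Set $\delta_{(j,s)}=(1-\phi_j/2)\xi_s$, so that $\|\delta_j\|\le1$. For $j\in U_0$ and $s\ge1$, the three kinds of columns give

$$\frac{(CC^T\delta)_{(j,s)}}{\alpha^2\xi_s}=-\frac{\kappa_j-k^{-2}\phi_j}2-\frac{k^{-2}\phi_j}2+\frac{\kappa_j}2=0.$$

So the first residual is supported on the rows with $s=0$ or $\operatorname{dist}(j,S)=k$. Each multiplication by $CC^T$ extends a support by one step in the Cartesian product of $G$ and the path. By induction, $z^1,\dots,z^{k+1}$ are supported within $k-1$ steps of those rows. They therefore vanish at $(j,s)$ whenever $j\in S$ and $s\ge k$.

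The corresponding variables of the third kind are thus zero in $\hat x$, while their optimal values are $\alpha\sqrt{\kappa_j}\,\xi_s/2$. Summing squares and using (14) and (15) gives the claim. ∎

## 8. Examples

Let $S=\{o\}$, and let $\mathcal L$ be the Laplacian of $G$. Minimizing the quadratic form in the definition of $\operatorname{cap}_k$ gives

$$1/\operatorname{cap}_k=\big((\mathcal L+k^{-2}I)^{-1}\big)_{oo}.$$

This is the expected time spent at $o$ by the continuous-time random walk that starts at $o$ and is stopped at an independent exponential time of mean $k^2$. So $\operatorname{cap}_k\to0$ exactly when $G$ is recurrent.

On $\mathbb Z^d$, the right-hand side is the average of $(k^{-2}+\sum_l(2-2\cos\theta_l))^{-1}$ over $\theta\in[-\pi,\pi]^d$.

Branched distribution networks are modeled by combs. The 1-comb is $\mathbb Z$, and the $(d+1)$-comb arises by attaching a copy of $\mathbb Z$, at its origin, to every node of the $d$-comb. The $d$-comb is a tree, and $V(r)$ has order $r^d$ around its origin. On $\mathbb Z$, the infimum of $\mathcal E(\phi)+m\|\phi\|^2$ for given $\phi_0$ is $\sqrt{m^2+4m}\,\phi_0^2$. Applying this $d$ times, starting from $m=k^{-2}$, shows that $\operatorname{cap}_k$ has order $k^{-2/2^d}$.

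**Table 1.** Order of the worst-case value of $\operatorname{err}/\rho^2$ at the origin after $k$ iterations.

| Graph | Algorithm 1 | Best global span method (quadratic problems) | Algorithm 2 |
|---|---|---|---|
| $\mathbb Z$ | $1/k$ | $1/k$ | $1/k$ |
| $\mathbb Z^2$ | $1$ | $1/\log k$ | $1/\log k$ |
| 2-comb | $1$ | $1/\log k$ | $k^{-1/2}$ |
| 3-comb | $k$ | $1$ | $k^{-1/4}$ |
| $\mathbb Z^3$ | $k$ | $1$ | $1$ |
| 3-regular tree | $e^{\Theta(k)}$ | $1$ | $1$ |

By Lemma 3, the squared error at one node is at most $N\rho^2$ before the first iteration. The growing entries therefore mean that Algorithm 1 can leave a subsystem far worse off than it started. They do not contradict convergence on each fixed problem, since the worst problem changes with $k$. They show that no iteration count certifies a subsystem for all network sizes.

On the 3-comb, this failure extends to every global span method, even one that knows all data and chooses its coefficients to serve the node $o$ alone. On the same graph, Algorithm 2 reaches squared error $\epsilon\rho^2$ in $O(\epsilon^{-4})$ iterations, whatever the number of subsystems.

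## 9. Conclusions

We have determined the worst-case accuracy that fast dual ascent gives to any set of subsystems on any graph of bounded degree. Local step matrices alone do not make this accuracy independent of the network size. Network-wide coefficients gain at most a logarithmic factor over early stopping. Local clipping can gain a polynomial factor, and it is optimal among local span methods.

Algorithm 2 needs an upper bound $\rho$ on the initial multiplier errors, and our constants are not optimized. The lower bounds concern the classes of Definition 2 and do not cover methods that exchange and factorize problem data. For global span methods on non-quadratic problems, the factor $\log k$ between Theorem 9(a) and Corollary 10 remains open.
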